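# Minimax and adaptive tests for Sobol components over anisotropic inhomogeneous Besov balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether a Sobol component of a multivariate function observed in Gaussian white noise vanishes. Under the alternative, the function has smoothness $s_u$ in $L_{p_u}$ along the $u$-th axis, and the component is separated from zero in $L_r$. We find the exact order of the minimax separation rate, including logarithmic factors, for all $s_u>0$ and all $p_u,r\in[1,\infty]$. One test, which uses none of these parameters, attains the optimal adaptive rate in every case. Unequal indices $p_u$ can put a power of the logarithm into the dense $L_2$ rate. On a critical surface of parameters, the price of adaptation can be a triple logarithm.

*Keywords:* Adaptation; Anisotropy; Besov spaces; Hyperbolic wavelets; Minimax testing; Sobol decomposition.

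## 1. Introduction

Additivity of a function, absence of a variable and bounded order of interaction all mean that certain Sobol components vanish. Aston, Autin, Claeskens, Freyermuth and Pouet [3] test one such component at noise level $\varepsilon$. Over the anisotropic ball $B^s_{2,\infty}(R)$, with separation in $L_2$, they obtain the minimax rate $\varepsilon^{4\gamma/(4\gamma+1)}$, where $1/\gamma$ is the sum of the $1/s_u$ over the variables of the component. When only $\gamma$ is known, $\varepsilon^4$ is replaced by $\varepsilon^4\log\log\varepsilon^{-1}$.

A function may, however, be uniformly smooth in one variable and have localized irregularities in another. This calls for a separate integrability index $p_u$ in each direction. We extend the results of [3] from $p_1=\dots=p_d=r=2$ to all values of these indices.

For one variable, the theory is due to Ingster [8], Lepski and Spokoiny [15] and Ingster and Suslina [10,11], and adaptation goes back to Spokoiny [18]. These works identify dense, intermediate, sparse and trivial regimes. When all $p_u$ are equal, our exponents of $\varepsilon$ are theirs, with $\gamma$ as the smoothness. The anisotropic testing results of Ingster and Stepanova [9], Comminges and Dalalyan [6] and Albert et al. [1] measure smoothness in $L_2$ in every direction. Direction-dependent indices have been studied in estimation, by Neumann [17], Kerkyacharian, Lepski and Picard [12] and Lepski [14]. The last of these papers brings out the role of $\max_u p_u$, which also matters here.

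To our knowledge, the corresponding testing problem has not been solved. Its solution has three features that are absent when the $p_u$ are equal.

- Suppose that $r=2$ and that a weighted harmonic mean of the $p_u$ equals 2. The rate of [3] is then multiplied by a power of $\log\varepsilon^{-1}$, unless all indices in this mean equal 2.
- For small smoothness there is an additional zone, with its own exponent.
- On the frontier of that zone, adaptation can cost exactly a power of $\log\log\log\varepsilon^{-1}$.

Our tests use level-wise chi-square statistics, as in [18], and exceedance counts in the spirit of higher criticism [7]. At one level they reach the sparse-vector detection rate of [4,5]. The additional device is to pool the chi-square statistics along line segments in the lattice of resolution levels. Scans over segments are familiar from image analysis [2]. The lower bounds use Ingster's second moment method.

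Sections 2 and 3 describe the classes and the model. Section 4 contains the main theorems, Section 5 treats several components at once, and Section 6 concludes. The theorems are proved in the appendix.

## 2. Hyperbolic wavelets and Besov balls

Take a periodized orthonormal basis of $L_2([0,1))$ generated by a bounded, compactly supported wavelet, such as Haar's or Daubechies'. Its $d$-fold tensor product is the hyperbolic basis. The *orientation* $i\in\{0,1\}^d$ of a basis function records which of its factors are nonconstant. The projection $f_i$ of $f$ on the functions of orientation $i$ is a Sobol component of $f$.

For $i\ne0$, these functions $\psi^i_{j,k}$ are indexed by a *level* $j\in\mathbb N^d$, with $j_u=0$ whenever $i_u=0$, and by one of $2^{|j|}$ positions $k$. Here $0\in\mathbb N$ and $|j|=\sum_u j_u$. Let $\theta^i_j=(\theta^i_{j,k})_k$ be the coefficients of $f$ at level $j$.

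**Definition 2.1** (Besov ball). Let $s\in(0,\infty)^d$, $p\in[1,\infty]^d$ and $R>0$. The ball $B^s_{p,\infty}(R)$ consists of the $f\in L_2([0,1)^d)$ such that
$$
2^{j_us_u+|j|(1/2-1/p_u)}\|\theta^i_j\|_{p_u}\le R\qquad\text{for all } i\neq0,\ \text{all levels } j,\ \text{and } 1\le u\le d .
$$

For $p=(2,\dots,2)$ this is the ball of [3].

Except in Section 5, we fix $i$ and relabel the variables so that $i_u=1$ exactly for $u\le m$. We drop the superscript $i$ and regard levels as elements of $\mathbb N^m$. For a real vector $v$, we write $\Sigma v$ for the sum of its coordinates and $\|v\|$ for its maximum norm. Rounding acts coordinatewise.

Besides orthonormality, we use only the existence of sets $Q_{j,k}$ with
$$
|\psi_{j,k}|\le C2^{|j|/2}\mathbf 1_{Q_{j,k}},\qquad |Q_{j,k}|\le C2^{-|j|},\qquad \sum_k\mathbf 1_{Q_{j,k}}\le C. \tag{1}
$$
By (1) and duality, $f_{[j]}=\sum_k\theta_{j,k}\psi_{j,k}$ satisfies
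$$
\|f_{[j]}\|_r\asymp2^{|j|(1/2-1/r)}\|\theta_j\|_r,\qquad 1\le r\le\infty. \tag{2}
$$

## 3. Model and minimax formulation

We observe $f$ in Gaussian white noise of level $\varepsilon<e^{-e}$. In orientation $i$ this gives
$$
X_{j,k}=\theta_{j,k}/\varepsilon+\xi_{j,k},\qquad \xi_{j,k}\ \text{i.i.d. }\mathcal N(0,1).
$$
Fix $r\in[1,\infty]$ and put $x=1/r$ and $L=\log\varepsilon^{-1}$. We test $f_i=0$ against
$$
\mathcal A_{s,p}(\rho)=\{f\in B^s_{p,\infty}(R):\ \|f_i\|_r\ge\rho\}.
$$
The total error of a test $\Delta$ against a set $\mathcal A$ is
$$
\mathrm{Err}(\Delta,\mathcal A)=\sup_{f:\,f_i=0}\mathbb P_f(\Delta=1)+\sup_{f\in\mathcal A}\mathbb P_f(\Delta=0).
$$
Given $\alpha\in(0,1)$, we seek the order of the smallest $\rho$ for which this error can be at most $\alpha$. Our lower bounds use only the null function $f=0$. They therefore remain valid if the null is restricted to $\|f\|_2\le R$, as in [3].

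## 4. Tests for one orientation

To a pair $g=(g^0,g^1)\in\mathbb Z^m\times\mathbb Z^m$ we attach the segment of levels
$$
\Gamma(g)=\{\lfloor(1-t)g^0+tg^1\rfloor:\ 0\le t\le1\}\cap\mathbb N^m .
$$
It has at most $1+m\|g^1-g^0\|$ elements. Given a *centre* $\omega\in\mathbb R^{2m}$, define the weights
$$
\ell(g)=\log\big(e+\min\{\|g\|,\|g-\omega\|\}\big),\qquad \ell_j=\ell(j,j).
$$
If $m=1$ and $g=(0,k\lceil L\rceil)$ for an integer $k\ge1$, we replace $\ell(g)$ by $\min\{\ell(g),\log(e+k)\}$. Let $\beta$ be a large constant depending only on $\alpha$ and $m$, fixed in Lemma A.2.

**Definition 4.1** (Statistics). For each level $j$, put
$$
Z_j=2^{-|j|/2}\sum_k(X_{j,k}^2-1).
$$
For each integer $0\le\nu\le|j|$, put $y_{j,\nu}=\ell_j2^{2\nu-|j|}$. When $y_{j,\nu}\ge1$, put also
$$
U_{j,\nu}=\sum_k\big(\mathbf 1\{|X_{j,k}|>\tau_{j,\nu}\}-\mathbb P(|\xi_{j,k}|>\tau_{j,\nu})\big),\qquad \tau_{j,\nu}=\sqrt{2\beta\log(ey_{j,\nu})}.
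$$

**Definition 4.2** (Test). The test $\Delta_\omega$ rejects if some $U_{j,\nu}\ge2^{|j|-\nu}/4$, or if some nonempty segment satisfies
$$
\sum_{j\in\Gamma(g)}Z_j>t_g:=2\beta\Big(\sqrt{\#\Gamma(g)\,\ell(g)}+\ell(g)\max_{j\in\Gamma(g)}2^{-|j|/2}\Big).
$$

### 4.1. Minimax rates over $B^s_{p,\infty}$

Set
$$
\frac1\gamma=\sum_{u\le m}\frac1{s_u},\qquad \frac1{\bar p}=\sum_{u\le m}\frac{\gamma}{s_up_u},\qquad p_+=\max_{u\le d}p_u,\qquad \sigma=2\gamma-\frac1{\bar p}+\frac1{p_+},
$$
$$
a_1=\frac{4\gamma}{4\gamma+1},\quad a_2=\frac{2\gamma}{2\gamma+1},\quad b_1=\frac{2\gamma+1/\bar p}{4\gamma+1},\quad b_2=\frac{1/\bar p}{2\gamma+1},\quad b_3=\min\Big\{\frac1{p_+},\frac1{\bar p}-\gamma\Big\}.
$$
Then $1/\bar p-2\gamma<b_2<b_1<1$. In particular, $b_3=1/p_+<b_2$ when $\sigma\le0$.

A parameter $\lambda\in\{1,\log L\}$ will measure the cost of adaptation. Put
$$
T=L\quad\text{if }\sigma>0,\qquad T=\log(e\lambda)\quad\text{if }\sigma=0.
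$$
The following zones partition the region $x>\min(b_2,b_3)$.

| Zone | Conditions | Rate $\rho_\varepsilon(\lambda)$ |
|---|---|---|
| D (dense) | $x>b_1$, or $r=p_1=\dots=p_m=2$ | $(\varepsilon\lambda^{1/4})^{a_1}$ |
| D′ | $x=b_1$, not in D | $(\varepsilon\lambda^{1/4})^{a_1}L^{x-a_1/4}$ |
| I (intermediate) | $\sigma\ge0,\ b_2<x<b_1$ | $\big(\varepsilon^{2\gamma-1/\bar p+x}\lambda^{(\gamma+1/2)(x-b_2)}\big)^{1/(2\gamma+1-1/\bar p)}$ |
| S′ | $\sigma\ge0,\ b_3<x=b_2$ | $(\varepsilon\sqrt T)^{a_2}\,T^x$ |
| S (sparse) | $\sigma\ge0,\ b_3<x<b_2$ | $(\varepsilon\sqrt T)^{a_2(x-b_3)/(b_2-b_3)}$ |
| W (weak smoothness) | $\sigma<0,\ b_3<x<b_1$ | $(\varepsilon\lambda^{1/4})^{a_1(x-b_3)/(b_1-b_3)}$ |

**Theorem 4.1.** *Let $\alpha\in(0,1)$, $R>0$, $s\in(0,\infty)^d$, $p\in[1,\infty]^d$ and $r\in[1,\infty]$.*

1. *If $x\le\min(b_2,b_3)$, there is $c>0$ such that $\inf_\Delta\mathrm{Err}(\Delta,\mathcal A_{s,p}(c))=1$ for every $\varepsilon$.*
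2. *Otherwise the minimax separation rate is $\rho_\varepsilon(1)$. That is, there are $c,C,\varepsilon_0>0$ and centres $\omega_*=\omega_*(\varepsilon,s,p,r)$ such that, for $\varepsilon<\varepsilon_0$,*
$$
\mathrm{Err}\big(\Delta_{\omega_*},\mathcal A_{s,p}(C\rho_\varepsilon(1))\big)\le\alpha<\inf_\Delta\mathrm{Err}\big(\Delta,\mathcal A_{s,p}(c\rho_\varepsilon(1))\big).
$$

The rate in Theorem 4.1 of [3] is the case $r=p_1=\dots=p_d=2$.

**Remark 4.1.** Let $r=2$. The rate of [3] persists whenever $\bar p>2$, even if some $p_u$ equal 1. If $\bar p=2$ and $p_1,\dots,p_m$ are not all equal, the rate is
$$
\varepsilon^{4\gamma/(4\gamma+1)}(\log\varepsilon^{-1})^{(2\gamma+1)/(8\gamma+2)}.
$$
In this case Hölder's inequality gives $\|\theta_j\|_2\le R2^{-\gamma|j|}$, so our ball lies in the truncation ball $A_{\gamma,2}(R)$ of [3]. Consequently, the enlargement of the alternative to the truncation ball, proposed in Remark 4.2 of [3], cannot preserve the $\log\log$ rate.

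### 4.2. Adaptive rates over $B^s_{p,\infty}$

The test $\Delta_0$, centred at the origin, does not depend on $s$, $p$, $r$ or $R$. Put $\lambda_\varepsilon=\log\log\varepsilon^{-1}$, except that $\lambda_\varepsilon=1$ in zone D′ when $m=1$.

**Theorem 4.2.** *In the setting of Theorem 4.1, suppose that $x>\min(b_2,b_3)$.*

1. *There are $C,\varepsilon_0>0$ such that, for $\varepsilon<\varepsilon_0$,*
$$
\mathrm{Err}\big(\Delta_0,\mathcal A_{s,p}(C\rho_\varepsilon(\lambda_\varepsilon))\big)\le\alpha.
$$
2. *Every neighbourhood of $(s,p)$, in the coordinates $(s_u,1/p_u)$, contains a compact set $\mathcal K\ni(s,p)$ with the following properties. The zone and the sign of $\sigma$ are constant on $\mathcal K$. Part 1 holds uniformly on $\mathcal K$. For some $c>0$ and all small $\varepsilon$,*
$$
\inf_\Delta\mathrm{Err}\Big(\Delta,\bigcup_{(s',p')\in\mathcal K}\mathcal A_{s',p'}\big(c\rho^{s',p'}_\varepsilon(\lambda_\varepsilon)\big)\Big)>\alpha,
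$$
*where $\rho_\varepsilon^{s',p'}$ is the rate for the parameters $(s',p')$.*

For $r=p_1=\dots=p_d=2$, part 1 gives the rate of Theorem 4.2 in [3] without knowledge of $\gamma$. In zones S and S′, adaptation is free if $\sigma>0$ and costs a power of $\log\log\log\varepsilon^{-1}$ if $\sigma=0$.

**Example.** Let $d=m=2$, $s=(1/2,1/2)$ and $p=(1,\infty)$. Then $\sigma=0$ and $(b_1,b_2,b_3)=(1/2,1/3,0)$. The minimax rate is $\varepsilon^{1/2}$ for $r<2$, $\varepsilon^{1/2}L^{3/8}$ for $r=2$, and $\varepsilon^{1/r}$ for $2<r<\infty$. For $3<r<\infty$ the adaptive rate is $(\varepsilon^2\log\log\log\varepsilon^{-1})^{1/(2r)}$.

## 5. Combining orientations

Let $\mathcal I$ be a nonempty set of nonzero orientations, each satisfying $x>\min(b_2,b_3)$. Write $\rho_{\varepsilon,i}$ and $\lambda_{\varepsilon,i}$ for the quantities attached to $i$.

**Proposition 5.1.** *Consider testing $f_i=0$ for all $i\in\mathcal I$ against $f\in B^s_{p,\infty}(R)$ with $\|\sum_{i\in\mathcal I}f_i\|_r\ge\rho$. The minimax rate is $\max_{i\in\mathcal I}\rho_{\varepsilon,i}(1)$. A test that does not depend on $(s,p,r,R)$ attains $\max_{i\in\mathcal I}\rho_{\varepsilon,i}(\lambda_{\varepsilon,i})$.*

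**Proof.** Take the maximum of the tests of Section 4, with $\alpha/\#\mathcal I$ in place of $\alpha$. Under the alternative, $\|f_i\|_r\ge\rho/\#\mathcal I$ for some $i\in\mathcal I$, which gives both upper bounds. The lower bound holds because the priors in the appendix charge only functions with $f=f_i$. ∎

The choice $\mathcal I=\{i:|i|>\delta_0\}$ tests whether the atomic dimension, the largest order of interaction, is at most $\delta_0$. The choice $\mathcal I=\{i:i_u=1\}$ tests whether the $u$-th variable is absent.

## 6. Discussion

Outside D′ and S′, a least favourable alternative occupies a single level. On these two boundaries it generally occupies a segment of levels, with direction $((1/p_u-1/r)/s_u)_{u\le m}$. The setting of [3] lies on the boundary $x=b_1$, but there this direction vanishes, which explains why its minimax rate has no logarithm.

We determine rates, not exact constants. As in [3], the balls are defined through wavelet coefficients. We do not claim that the logarithmic factors in D′ and S′ are unchanged for classes defined through finite differences.

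## Appendix A

Constants $C$ and $\kappa$ are positive, may change from line to line, and do not depend on $\varepsilon$ or $f$. We take $\varepsilon$ small, except when proving part 1 of Theorem 4.1.

### A.1. Preliminaries

For integers $0\le\nu\le|j|$, let $\varepsilon z_{j,\nu}$ be the $2^{|j|-\nu}$-th largest of the numbers $|\theta_{j,k}|$. Put
$$
h_{j,\nu}=\varepsilon2^{|j|/2}z_{j,\nu},\qquad \mu_j=\mathbb E_fZ_j=\varepsilon^{-2}2^{-|j|/2}\|\theta_j\|_2^2 .
$$
These quantities are zero for indices out of range. Clearly
$$
z_{j,\nu}^2\le\mu_j2^{\nu-|j|/2}. \tag{3}
$$
If $f\in B^s_{p,\infty}(R)$, then
$$
h_{j,\nu}\le R2^{\nu/p_u-s_uj_u}\ \ (u\le d),\qquad h_{j,\nu}\le R2^{\nu/\bar p-\gamma|j|},\qquad h_{j,\nu}\le R2^{b_3\nu}. \tag{4}
$$
The first bound follows from Definition 2.1, with $j_u=0$ for $u>m$. The second is its geometric mean over $u\le m$ with weights $\gamma/s_u$. The third follows from the first two, since $j_u\ge0$ and $|j|\ge\nu$.

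**Lemma A.1.** *For every $f\in L_2$,*
$$
\|f_i\|_r\le C\sum_{j,\nu}2^{-x\nu}h_{j,\nu}, \tag{5}
$$
*and, if $r<\infty$,*
$$
\|f_i\|_r^r\le C\sum_\nu\Big(2^{-x\nu}\sum_jh_{j,\nu}\Big)^r. \tag{6}
$$

**Proof.** At level $j$, group the coefficients whose ranks lie in $[2^{|j|-\nu},2^{|j|-\nu+1})$. By (1), $|f_i|\le C\sum_{j,\nu}h_{j,\nu}\mathbf 1_{E_{j,\nu}}$ almost everywhere, for sets with $|E_{j,\nu}|\le C2^{-\nu}$. This gives (5).

For (6), put $H_\nu=\sum_jh_{j,\nu}$, which we may assume finite. When $H_\nu>0$, choose a random set $E_\nu$ equal to $E_{j,\nu}$ with probability $h_{j,\nu}/H_\nu$; otherwise take $E_\nu=\emptyset$. The majorant above is $C$ times the expectation of $\sum_\nu H_\nu\mathbf 1_{E_\nu}$. By Minkowski's inequality, it suffices to bound this sum for fixed sets.

Almost every point lies in finitely many $E_\nu$. Splitting according to the last of them and using Hölder's inequality, we get
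$$
\int\Big(\sum_\nu H_\nu\mathbf 1_{E_\nu}\Big)^r\le C\sum_k2^{-k}\Big(\sum_{\nu\le k}H_\nu\Big)^r\le C\sum_k2^{-k}\sum_{\nu\le k}2^{(k-\nu)/2}H_\nu^r\le C\sum_\nu2^{-\nu}H_\nu^r.\qquad∎
$$

**Lemma A.2.** *If $\beta=\beta(\alpha,m)$ is large enough, the type I error of $\Delta_\omega$ is at most $\alpha/2$ for every $\omega$. Moreover, if $\mathbb P_f(\Delta_\omega=0)>\alpha/2$, then for all nonempty segments and all $j,\nu$,*
$$
\sum_{j\in\Gamma(g)}\mu_j\le2t_g,\qquad z_{j,\nu}^2\le C\log\big(1+\sqrt{y_{j,\nu}}\big). \tag{7}
$$

**Proof.** We have $\ell(g)\ge1$ and $\sum_ge^{-(2m+1)\ell(g)}\le C(m)$. Hence $\sum_ge^{-\beta\ell(g)}\to0$ as $\beta\to\infty$, uniformly in $\omega$ and $\varepsilon$. Also $\ell_j\le\log(e+|j|)\le2^{|j|}$.

*Segments.* Lemma 1 of [13] states that, for nonnegative weights $w_l$ and $t>0$,
$$
\mathbb P\Big(\sum_l w_l(\xi_l^2-1)\ge2\|w\|_2\sqrt t+2\|w\|_\infty t\Big)\le e^{-t}.
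$$
Under the null, the segment $g$ therefore causes rejection with probability at most $e^{-\beta\ell(g)}$.

For general $f$, its statistic has mean $\mu=\sum_{\Gamma(g)}\mu_j$ and variance at most $2\#\Gamma(g)+4\mu$. If $\mu>2t_g$, Chebyshev's inequality bounds the probability of acceptance by $5/\beta$.

*Counts.* Fix $(j,\nu)$ with $y=y_{j,\nu}\ge1$. Write $N=2^{|j|}$, $K=2^{|j|-\nu}$, $\ell=\ell_j$, $\tau=\tau_{j,\nu}$ and $\pi=\mathbb P(|\xi|>\tau)$. Then $\pi\le(ey)^{-\beta}$ and $y=\ell N/K^2$, so
$$
N\pi\le(K^2/\ell)(ey)^{1-\beta}.
$$
By Bennett's inequality [16], a $\mathrm{Bin}(N,\pi)$ variable exceeds its mean by at least $t$ with probability at most $\exp\{-\frac t2\log(1+t/(N\pi))\}$. For $t=K/4$, concavity of the logarithm shows that the absolute value of the exponent is at least
$$
\frac K8\log\Big(1+\frac{\ell}{4K}(ey)^{\beta-1}\Big)\ge\frac{\beta-1}{32}\min(4K,\ell)\log(ey)\ge\frac{\beta-1}{64}(\ell+\log y).
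$$
The last step is clear if $4K\ge\ell$. If $4K<\ell$, it follows from $ey\ge16eN/\ell\ge e+|j|$, which gives $\log(ey)\ge\ell$.

For fixed $j$, the values of $y$ are at least 1 and grow by factors of 4. Summing over $\nu$, $j$ and $g$ proves the type I bound for large $\beta$.

Now suppose $z_{j,\nu}>2\tau$. By Markov's inequality, at least half of the $K$ coordinates with the largest means in modulus satisfy $|X_{j,k}|>\tau$, except with probability $2\pi$. The count over the other coordinates stochastically dominates $\mathrm{Bin}(N-K,\pi)$. It is thus at least $(N-K)\pi-K/8$, except with probability $64N\pi/K^2\le64e^{1-\beta}$. On these two events, $U_{j,\nu}\ge K(3/8-\pi)\ge K/4$.

For large $\beta$, acceptance with probability above $\alpha/2$ therefore implies the first bound in (7), and also $z_{j,\nu}\le2\tau_{j,\nu}$ whenever $y_{j,\nu}\ge1$. The segment $g=(j,j)$ gives $\mu_j\le8\beta\sqrt{\ell_j}$. By (3), $z_{j,\nu}^2\le8\beta\sqrt{y_{j,\nu}}$, which covers the case $y_{j,\nu}<1$. ∎

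**The critical pair.** A pair $(\nu,A)$, with $\nu\ge0$ real and $A>0$, describes a signal of height $A$ on a fraction $2^{-\nu}$ of the cube. Attach to it
$$
J=\Big(\frac{\nu/p_u-\log_2A}{s_u}\Big)_{u\le m},\qquad z=\frac{A2^{-\Sigma J/2}}{\varepsilon},\qquad q=z^42^{\Sigma J-2\nu}.
$$
Since $\gamma\Sigma J=\nu/\bar p-\log_2A$, we have
$$
A=(\varepsilon z)^{a_2}2^{b_2\nu}=(\varepsilon q^{1/4})^{a_1}2^{b_1\nu}. \tag{8}
$$
Call the pair *admissible* if $A\le2^{b_3\nu}$. If equality holds, then
$$
2\nu-\Sigma J=\nu\min(\sigma/\gamma,1). \tag{9}
$$

Define the critical pair $(\nu_*,A_*)$ by the following equations.

| Zone | Equations |
|---|---|
| D | $\nu=0,\ q=\lambda$ |
| D′ | $\nu=0,\ q=\lambda/L$ |
| I | $z=1,\ q=\lambda$ |
| W | $A=2^{b_3\nu},\ q=\lambda$ |
| S, S′ | $A=2^{b_3\nu},\ z=\sqrt T$ |

Denote the attached quantities by $J_*,z_*,q_*$, and put
$$
\rho_*=A_*2^{-x\nu_*},\qquad y_*=\lambda2^{2\nu_*-\Sigma J_*}=\lambda z_*^4/q_*,\qquad w=\Big(\frac{1/p_u-x}{s_u}\Big)_{u\le m}.
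$$
Solving (8) and using (9) gives the following facts.

- **(a)** The rate $\rho_\varepsilon(\lambda)$ equals $\rho_*L^x$ in D′, $\rho_*T^x$ in S′, and $\rho_*$ elsewhere.
- **(b)** We have $\|J_*\|\le CL$. Outside D and D′, $\nu_*\asymp L$.
- **(c)** The critical pair is admissible. In zone I this follows from $A_*=\lambda^{-\gamma}2^{(1/\bar p-2\gamma)\nu_*}$ and $\sigma\ge0$.
- **(d)** In D, I and W, $z_*\le1$. In S and S′, $\log(ey_*)\asymp T$.
- **(e)** The pair $(\nu,\rho_*2^{x\nu})$ has $J=J_*+(\nu-\nu_*)w$. Moreover, $w\neq0$ in D′, and in S′ when $r<\infty$.

For the last assertion, $w=0$ means $p_1=\dots=p_m=r$. Then $x=b_1$ forces $r=2$, and $x=b_2$ forces $r=\infty$.

### A.2. Proof of Theorem 4.1

Part 2 follows from Propositions A.1 and A.2 with $\lambda=1$. Part 1 is proved at the end of this subsection.

Put $\omega_*=(J_*,J_*)$, except in zone D′, where $\omega_*$ is defined in Step 3 below. In all cases $\|\omega_*\|\le CL$.

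**Proposition A.1** (Upper bound). *Let $(\omega,\lambda)$ be $(\omega_*,1)$ or $(0,\log L)$. In zone D′ with $m=1$, it may also be $(0,1)$. If $f\in B^s_{p,\infty}(R)$ and $\mathbb P_f(\Delta_\omega=0)>\alpha/2$, then $\|f_i\|_r\le C\rho_\varepsilon(\lambda)$.*

**Proof.** For the first two choices of $(\omega,\lambda)$,
$$
\ell(g)\le C\lambda(1+\|g-\omega_*\|). \tag{10}
$$
We repeatedly use the following consequence of compactness.

> **(H)** If finitely many continuous, positively homogeneous functions are simultaneously nonnegative at no nonzero point of a closed cone, then their minimum is at most $-\kappa\|\cdot\|$ on that cone.

Write $v=j-J_*$, $n=\nu-\nu_*$ and
$$
\eta_{j,\nu}=\frac{2^{-x\nu}h_{j,\nu}}{\rho_*}=\frac{z_{j,\nu}}{z_*}\,2^{\Sigma v/2-xn}.
$$
Introduce the linear forms in $(v,n)$
$$
F_u=(1/p_u-x)n-s_uv_u,\qquad G_\delta=(2\delta-x)n+(\tfrac12-\delta)\Sigma v,\qquad E=(b_3-x)n,
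$$
for $u\le m$ and $0\le\delta\le1/4$. They satisfy
$$
\gamma G_\delta+(\tfrac12-\delta)\sum_{u\le m}\frac{\gamma}{s_u}F_u=(\gamma+\tfrac12-\delta)\,(b(\delta)-x)\,n,\qquad b(\delta)=\frac{2\delta\gamma+(1/2-\delta)/\bar p}{\gamma+1/2-\delta}. \tag{11}
$$
Here $b(1/4)=b_1$ and $b(0)=b_2$. By (4),
$$
\eta_{j,\nu}\le R2^{F_u}\ \text{ in all zones},\qquad \eta_{j,\nu}\le R2^{E}\ \text{ in W, S and S}'. \tag{12}
$$

Outside D′, (10) gives $y_{j,\nu}\le Cy_*(1+\|v\|)2^{2n-\Sigma v}$. For $0<\delta\le1/4$ we have $\log(1+\sqrt y)\le C_\delta y^{2\delta}$, so (7) yields
$$
\eta_{j,\nu}\le C_\delta\frac{y_*^\delta}{z_*}(1+\|v\|)\,2^{G_\delta}. \tag{13}
$$
The factor $y_*^\delta/z_*$ equals 1 for $\delta=1/4$ in D and W, and for every $\delta$ in I. In S and S′, (7) and (d) also give
$$
\eta_{j,\nu}\le C\Big(1+\frac{|n|+\|v\|}{T}\Big)^{1/2}2^{G_0}. \tag{14}
$$

*Step 1: zones D, I, W and S.* In addition to the $F_u$, use the following forms:

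- in D with $x>b_1$, the form $G_{1/4}$, on the cone $n\ge0$;
- in I, the forms $G_{1/4}$ and $G_\delta$, with $\delta>0$ so small that $b(\delta)<x$;
- in W, the forms $G_{1/4}$ and $E$;
- in S, the forms $G_0$ and $E$.

If all the forms used are nonnegative, (11) and the conditions defining the zone force $n=0$. Then all $v_u\le0$ while $\Sigma v\ge0$, so $v=0$. By (H) and (12)–(14), $\eta_{j,\nu}\le C2^{-\kappa\|(v,n)\|}$. Now (5) gives $\|f_i\|_r\le C\rho_*$.

There remains the case $r=p_1=\dots=p_m=2$. Definition 2.1 and the bound $\mu_j\le8\beta\sqrt{\ell_j}$ give
$$
\|\theta_j\|_2\le C\rho_*(1+\|v\|)\min\big\{2^{-\max_u s_uv_u},\,2^{\Sigma v/4}\big\}.
$$
By (H), the sum over $j$ is at most $C\rho_*$.

*Step 2: zone S′.* By (11), the forms $F_u$ and $G_0$ vanish at $(w,1)$. With $v'=v-nw$, we thus have $F_u=-s_uv'_u$ and $G_0=\Sigma v'/2$. Hence (12), (14) and (H) give
$$
\eta_{j,\nu}\le C(1+|n|/T)\,2^{-\kappa\|v-nw\|}. \tag{15}
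$$

Suppose $r<\infty$, and split the sum into three ranges.

- For $n>0$, take the geometric mean of (15) and $R2^E$. This shows that $\sum_{n>0}\sum_j\eta_{j,\nu}\le C$.
- On the cone $n\le0$, (H) applies to the $F_u$ and $G_{1/4}$, because $b_1>x$. By (12), (13) and (d), $\eta_{j,\nu}\le Ce^{CT}2^{-\kappa\|(v,n)\|}$ there. The terms with $n<-C_1T$ therefore have a bounded sum if $C_1$ is large.
- There remain $O(T)$ values of $\nu$. For each of them, $\sum_j\eta_{j,\nu}\le C$ by (15).

Then (6) gives $\|f_i\|_r\le C\rho_*T^x$.

If $r=\infty$, then $\bar p=\infty$, $w=0$ and $T=L$. Since $0\le\nu\le|j|$, we have $|n|\le C(L+\|v\|)$. By (2) and (15), $\|f_i\|_\infty\le C\sum_jh_{j,|j|}\le C\rho_*$.

*Step 3: the pooled bound in zone D′.* Let $\bar\nu=\lceil C_1L\rceil$, with $C_1$ large. Define the nonconstant affine map
$$
P(\nu)=J_*+\nu w\quad\text{if }\bar p<\infty,\qquad P(\nu)=(\nu/s_u)_{u\le m}\quad\text{if }\bar p=\infty.
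$$
Put $\omega_*=(g^0,g^1)=(\lfloor P(0)\rfloor,\lfloor P(\bar\nu)\rfloor)$ and
$$
j(\nu)=\big\lfloor(1-\nu/\bar\nu)g^0+(\nu/\bar\nu)g^1\big\rfloor,\qquad \nu=0,\dots,\bar\nu.
$$
Then $\|j(\nu)-P(\nu)\|\le2$, so $\nu\mapsto j(\nu)$ is at most $C$-to-one.

For $v'\in\mathbb Z^m$, the levels among the points $j(\nu)+v'$ lie in $\Gamma(g^0+v',g^1+v')$, which has at most $CL$ elements. By (7), (10) and $\lambda\le L$,
$$
\sum_{\nu\le\bar\nu}\mu_{j(\nu)+v'}\le C(1+\|v'\|)\sqrt{\lambda L}. \tag{16}
$$
If $m=1$, these levels also lie in $\Gamma(0,k\lceil L\rceil)$ for some $k\le C(1+\|v'\|)$. The threshold of that segment is at most $Ck\sqrt L$. So (16) then holds with $\lambda=1$ for every centre. We make no further use of (10).

*Step 4: zone D′ with $\bar p<\infty$.* By (7), $h_{j,\nu}\le C\sqrt{1+|j|}\,2^{|j|/2}$. Take the geometric mean of this bound and the second bound in (4), with weights $\vartheta$ and $1-\vartheta$. Choose $\vartheta<a_2$ so close to $a_2$ that $(1-\vartheta)/\bar p<x$, which is possible because $b_2<x$. Since $\vartheta<a_2$, the sum over $j$ converges, and
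$$
\sum_jh_{j,\nu}\le C2^{(1-\vartheta)\nu/\bar p}.
$$
For large $C_1$, it follows that $\sum_{\nu>\bar\nu}2^{-x\nu}\sum_jh_{j,\nu}\le C\varepsilon\le C\rho_*$.

Now let $\nu\le\bar\nu$ and $j=j(\nu)+v'$, and put $\tilde\mu_j=\mu_j\sqrt{L/\lambda}$. By (3), $\eta_{j,\nu}\le\tilde\mu_j^{1/2}2^{G_{1/4}}$. By (11), the forms $F_u$ and $G_{1/4}$ vanish at $(w,1)$. Together with (12), this gives for every $\vartheta\in[0,1]$
$$
\eta_{j,\nu}\le C\tilde\mu_j^{\vartheta/2}\,2^{\Phi_\vartheta(v')},\qquad \Phi_\vartheta(v')=\frac\vartheta4\Sigma v'-(1-\vartheta)\max_us_uv'_u .
$$
We use $\vartheta=0$ and $\vartheta=\vartheta_1:=\min(1,2x)$. In both cases $\tilde\mu_j^{\vartheta r/2}\le1+\tilde\mu_j$, so (16) yields
$$
\Big(\sum_{\nu\le\bar\nu}\eta_{j(\nu)+v',\nu}^r\Big)^{1/r}\le CL^x(1+\|v'\|)\,2^{\min\{\Phi_0(v'),\Phi_{\vartheta_1}(v')\}}. \tag{17}
$$

Since $\bar p<\infty$, we have $\vartheta_1>a_1$. Also $\gamma\Sigma v'\le\max_us_uv'_u$, and hence
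$$
\Phi_{\vartheta_1}(v')\le(\vartheta_1/a_1-1)\max_us_uv'_u.
$$
If $\Phi_0$ and $\Phi_{\vartheta_1}$ are both nonnegative, then $\max_us_uv'_u=0$ and $\Sigma v'\ge0$, so $v'=0$. By (H), the sum of (17) over $v'$ is at most $CL^x$. Minkowski's inequality and (6) give $\|f_i\|_r\le C\rho_*L^x$.

*Step 5: zone D′ with $\bar p=\infty$.* Here $r=2+1/(2\gamma)$ and $\rho_\varepsilon(\lambda)^r=\varepsilon^2\sqrt{\lambda L}$. Put $k(j)=\lceil\max_us_uj_u\rceil$. By (2), $\|f_{[j]}\|_\infty\le C2^{-k(j)}$. The levels with $k(j)>\bar\nu$ therefore contribute at most $C\varepsilon$ to $\|f_i\|_r$.

Group the other levels by their offset $v'=j-j(k(j))$, whose coordinates are at most 2. Fix $v'$. For each $k\le\bar\nu$, the group contains at most one level with $k(j)=k$. Let $\phi_k$ be the corresponding $f_{[j]}$, or zero if there is none. The $\phi_k$ are orthogonal, and
$$
\sum_{k\ge l}\|\phi_k\|_\infty\le C_22^{-l},\qquad \|\phi_k\|_2^2\le C\varepsilon^2\mu_{j(k)+v'}\,2^{k/(2\gamma)+\Sigma v'/2}.
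$$
By Chebyshev's inequality, for each integer $l\ge0$ the set where $|\sum_k\phi_k|>(C_2+1)2^{-l}$ has measure at most $4^l\sum_{k<l}\|\phi_k\|_2^2$. Using $r-2=1/(2\gamma)$ and (16), we obtain
$$
\Big\|\sum_k\phi_k\Big\|_r^r\le C\sum_{l\ge1}2^{-l(r-2)}\sum_{k<l}\|\phi_k\|_2^2\le C\,2^{\Sigma v'/2}(1+\|v'\|)\,\varepsilon^2\sqrt{\lambda L}.
$$
Taking $r$-th roots and summing over the offsets completes the proof. ∎

The lower bounds all come from one family of priors.

**Lemma A.3.** *Take $M$ admissible pairs $(\nu,A)$ with a common value $\rho=A2^{-x\nu}$. Suppose that their integers $\lfloor\nu\rfloor$ are distinct and that their vectors $\lceil J\rceil$ are distinct. If $r\in\{1,\infty\}$, suppose $M=1$. For $0<c\le R2^{-1-\max_u s_u}$, there is a prior on functions $f=f_i\in\mathcal A_{s,p}(c\rho M^x/C)$ that uses only the levels $\lceil J\rceil$. Its likelihood ratio $\Lambda$ with respect to $\mathbb P_0$ satisfies*
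$$
\log\mathbb E_0\Lambda^2\le2^{m+2}c^4\sum_{\text{pairs}}q\,e^{c^2z^2}. \tag{18}
$$

**Proof.** For each pair, put $j=\lceil J\rceil$ and $\nu'=\lfloor\nu\rfloor$. Admissibility gives $J_u\ge0$ and $\Sigma J\ge\nu$, so $j$ is a level with $|j|\ge\nu'$. Split its positions into blocks of size $2^{\nu'}$. Independently in each block, choose one position uniformly and give it the coefficient $\pm cA2^{-|j|/2}$, with a fair random sign. All other coefficients are zero.

*Membership.* We have
$$
2^{|j|(1/2-1/p_u)}\|\theta_j\|_{p_u}=cA2^{-\nu'/p_u}\le2cA2^{-\nu/p_u}.
$$
For $u\le m$, the right side equals $2c2^{-s_uJ_u}\le R2^{-s_uj_u}$. For $u>m$, it is at most $2c\le R$ by admissibility. Thus $f\in B^s_{p,\infty}(R)$.

*Separation.* For $M=1$, use (2). Otherwise, let $f^\circ$ have the same positions and signs as $f$, with coefficients of modulus $2^{(1-x)\nu'-|j|/2}$. Then $\langle f,f^\circ\rangle\ge cM\rho$.

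Apply (6) to $f^\circ$ with the conjugate exponent $r'$. The bracket of index $l$ is at most $\sum_{\nu'\le l}2^{-(1-x)(l-\nu')}$, where $\nu'$ runs over $M$ distinct integers. Young's convolution inequality gives $\|f^\circ\|_{r'}\le CM^{1-x}$. Hence $\|f\|_r\ge c\rho M^x/C$.

*Second moment.* Put $\zeta=cA2^{-|j|/2}/\varepsilon\le cz$. Each block contributes the factor $1+2^{-\nu'}(\cosh\zeta^2-1)$ to $\mathbb E_0\Lambda^2$. There are $2^{|j|-\nu'}$ blocks at level $j$, and $\cosh t-1\le t^2e^t$ for $t\ge0$. This gives (18). ∎

By the Cauchy–Schwarz inequality, a prior supported by $\mathcal A$ satisfies
$$
\inf_\Delta\mathrm{Err}(\Delta,\mathcal A)\ge1-\tfrac12\mathbb E_0|\Lambda-1|\ge1-\tfrac12\sqrt{\mathbb E_0\Lambda^2-1}. \tag{19}
$$

**Proposition A.2** (Lower bound). *Let $x>\min(b_2,b_3)$ and $\lambda\in\{1,\log L\}$. For all small $c>0$ there is a prior on $\mathcal A_{s,p}(c\rho_\varepsilon(\lambda)/C)$ with $\mathbb E_0\Lambda^2\le\exp(Cc^4\lambda)$, where $C$ does not depend on $c$. In particular, for $\lambda=1$ and small $c$, the bound (19) exceeds $\alpha$.*

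**Proof.** We apply Lemma A.3 with $\rho=\rho_*$. In each case, (a) gives the required separation. Whenever $w\ne0$, fix an integer $n_0\ge1/\|w\|$. By (e), values of $\nu$ spaced by $n_0$ then give distinct levels.

*Zones D, I and W.* Take the critical pair alone. It has $q_*=\lambda$ and $z_*\le1$, so (18) gives the claim.

*Zone D′.* Here $1<r<\infty$. Take the pairs $(\nu,\rho_*2^{x\nu})$ with $\nu=kn_0$ and $0\le k\le\kappa L$. By (8), all have $q=\lambda/L$. Since $\rho_*\le\varepsilon^{a_1}$, a small $\kappa$ makes them admissible and ensures $\Sigma J\ge\Sigma J_*/2\ge2\nu$. Thus $z\le1$, and the sum in (18) is at most $C\lambda$.

*Zones S and S′.* In S, or if $r=\infty$, take the critical pair alone. Otherwise $1<r<\infty$, and we take the pairs $(\nu,\rho_*2^{x\nu})$ with $\nu=\nu_*-kn_0$ and $0\le k\le\kappa T$. For small $\kappa$, we have $\nu\ge0$ by (b). The pairs are admissible because $x>b_3$.

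By (8), all these pairs have $z^2=T$ and $q\le q_*e^{C\kappa T}$. By (d), $q_*=\lambda T^2/y_*\le e\lambda T^2e^{-c_1T}$ for some $c_1>0$. The sum in (18) is therefore at most
$$
e\lambda(1+\kappa T)T^2e^{(C\kappa+c^2-c_1)T}\le C\lambda
$$
when $\kappa$ and $c$ are small. ∎

It remains to prove part 1 of Theorem 4.1. Let $x\le\min(b_2,b_3)$ and fix any $\varepsilon$. The pair $(\nu,2^{x\nu})$ is admissible and has $\rho=1$. By (8), $z\le1/\varepsilon$, while $q\to0$ as $\nu\to\infty$ because $x<b_1$. Lemma A.3 and (19) give the assertion. ∎

### A.3. Proof of Theorem 4.2

Part 1 follows from Lemma A.2 and Proposition A.1.

For part 2, consider first zones S and S′ with $\sigma>0$, and zone D′ with $m=1$. There $\rho_\varepsilon(\lambda_\varepsilon)=\rho_\varepsilon(1)$, so Theorem 4.1 allows us to take $\mathcal K=\{(s,p)\}$.

In the other cases $\lambda=\log L$. We construct an arc of parameters, indexed by $t\in[t_0,1]$ with $t_0<1$ close to 1. It will have the following property: for small $\varepsilon$, the priors of Proposition A.2 at values of $t$ at least $L^{-1/2}$ apart use disjoint sets of levels.

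*The main arc.* Put
$$
s_u(t)=ts_u,\qquad \frac1{p_u(t)}=x+t\Big(\frac1{p_u}-x\Big),\qquad u\le d.
$$
This multiplies $\gamma$, $1/\bar p-x$ and $1/p_+-x$ by $t$. It therefore preserves $w$, the signs of $\sigma$, $b_1-x$, $b_2-x$ and $b_3-x$, and the zone. Solving (8) gives
$$
\Sigma J_*(t)=\frac{\log_2\varepsilon^{-1}}{\varphi(t)}+O(\log L),
$$
where, in terms of the parameters at $t=1$,
$$
\varphi(t)=\begin{cases}
\frac14+t\gamma&\text{in D and D}',\\[3pt]
\frac12\big(1-x+t(2\gamma-1/\bar p+x)\big)&\text{in I, and in S and S}'\text{ with }\sigma=0,\\[3pt]
\frac14+\dfrac{\gamma}{1/\bar p-b_3}\big(\tfrac12-x+t(x-b_3)\big)&\text{in W}.
\end{cases}
$$
In each case $\varphi$ is positive and affine, with positive slope. For the second line, this uses $x>\min(b_2,b_3)\ge1/\bar p-2\gamma$.

Outside D′, every level used by the prior satisfies $|j|=\Sigma J_*(t)+O(\log L)$. A change of $L^{-1/2}$ in $t$ moves the leading term by order $\sqrt L$. This proves disjointness.

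In D′ with $p_1,\dots,p_m$ not all equal, $w$ is not proportional to $(1/s_u)_{u\le m}$, whereas $J_*(t)$ is. Choose a linear form $\chi$ that vanishes at $w$ and agrees with $\Sigma$ at $(1/s_u)_{u\le m}$. By (e), every level used satisfies $\chi(j)=\Sigma J_*(t)+O(1)$. Disjointness follows as before.

*Zone D′ with $m\ge2$ and $p_1=\dots=p_m$.* Use instead
$$
\frac1{s_1(t)}=\frac1{s_1}+(1-t),\qquad \frac1{s_2(t)}=\frac1{s_2}-(1-t),
$$
and leave the other parameters unchanged. This preserves $\gamma$, $\bar p$ and $p_+$. Every vector $J$ used is proportional to $(1/s_u(t))_{u\le m}$ and has $\Sigma J\asymp L$. Hence its level satisfies $j_1/|j|=\gamma/s_1(t)+O(1/L)$, which again gives disjointness.

*Conclusion.* Let $\mathcal K$ be the relevant arc. Along it, the zone, the sign of $\sigma$ and the case used in the proofs of Propositions A.1 and A.2 do not change. The constants in those proofs come from strict inequalities between continuous functions of $t$, and from (H) applied to functions that depend continuously on $t$. By compactness, they can be chosen uniformly on $\mathcal K$.

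Take $N\asymp\sqrt L$ values of $t$ spaced by $L^{-1/2}$, and average their priors. Since the sets of levels are disjoint, the $N$ likelihood ratios are independent under $\mathbb P_0$, each with mean 1. Their average $\bar\Lambda$ satisfies
$$
\mathbb E_0\bar\Lambda^2-1\le N^{-1}\exp(Cc^4\log L)\le CL^{Cc^4-1/2}.
$$
For small $c$ this tends to zero, and (19) completes the proof. ∎
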